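# On the Fine Structure of Optimal Zero-Delay Mappings at High CSNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-delay transmission of a scalar source over a power-constrained Gaussian channel at high channel signal-to-noise ratio (CSNR) $\gamma$, and ask how many monotone pieces the optimal mappings have. We consider smooth densities that are positive on a line or half-line and have finitely many critical points, a bounded second logarithmic derivative, and tails that decay at least exponentially. Unless the density is symmetric and unimodal, the optimal encoder or decoder needs at least order $(\gamma/\log\gamma)^{1/6}$ monotone pieces, and monotone encoders lose a nonvanishing number of decibels. The minimum mean square error then satisfies $\gamma D=C+\Theta((\log\gamma/\gamma)^{1/3})$, with explicit bounds on the second coefficient. For decreasing densities the bounds coincide, and we also find the least number of sign changes, asymptotically, that an encoder needs to attain this expansion.

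**Index Terms:** Joint source-channel coding, analog mappings, companding, second-order asymptotics.

## I. Introduction

Linear mappings are optimal for sending a Gaussian sample over a Gaussian channel [1]. For other sources the customary model is a compander, in which the encoder stretches the source monotonically and the decoder undoes the stretching. Akyol, Viswanatha, Rose and Ramstad [2] derived optimality conditions and a design algorithm for general mappings. Their scalar analysis treats the restriction to increasing decoders as harmless [2, Sec. III-B], and their running example is a two-mode Gaussian mixture. This suggests a question that, to our knowledge, has not been asked: *how many monotone pieces do the optimal mappings have?*

There are two established approaches to high CSNR. One is the weak-noise analysis of Shannon [3] and Kotel'nikov [4]. It leads to compander problems like Bennett's [5] and is developed for general mappings in [6], where anomalous errors are associated with a change of dimension. The other derives lower bounds from generalized data processing inequalities [7]–[9]. We know of no second-order term, or count of pieces, obtained by either approach for matched bandwidth.

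In this paper we treat the smooth, light-tailed densities specified in Section II, which include all finite Gaussian mixtures. With $\delta=(\log\gamma/\gamma)^{1/6}$, we prove
$$
C+(K_--o(1))\delta^2\le\gamma D(\gamma)\le C+(K_++o(1))\delta^2 .
$$
Here $C$ is the value of the usual compander problem for the symmetric rearrangement of the source. Our subject is the next term. The constants $K_\pm$ are explicit, vanish exactly for symmetric unimodal densities, and coincide for decreasing ones. When they are positive, mappings with $n$ monotone pieces pay at least order $n^{-2}$, up to a negligible error. Optimal mappings therefore need at least order $1/\delta$ pieces.

The mechanism is as follows. The power constraint favors sending likely values with small amplitudes. The channel has two inputs of each amplitude, whereas the source may have one value, or four, of each likelihood. The source must therefore be cut up and dealt out to the two sides of the channel. Pieces of length $\ell$ waste power of order $\ell^2$, and guard bands of width $w$ between them waste order $w/\ell$. The same balance governs one-dimensional microstructure in the work of Müller [10] and Alberti and Müller [11]. There the interface energy is part of the model. Here it has to be extracted from the mean square error of arbitrary measurable mappings.

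Section II formulates the problem and Section III constructs the mappings. Section IV develops the tools for the converse, which is proved in Section V. Section VI counts the pieces. Examples and open questions follow in Sections VII and VIII.

## II. Problem Formulation

### A. Preliminaries and Problem Definitions

A code is a pair of Borel functions $g,h$ with $\mathbb E g(X)^2\le1$. The channel output is $Y=g(X)+\sigma Z$, where $Z$ is independent of $X$ and has the standard normal density $\phi$. Let $\gamma=\sigma^{-2}$ and $D(g,h)=\mathbb E(X-h(Y))^2$, and let $D(\gamma)$ be the infimum over codes. Logarithms are natural, and
$$
\delta=\Big(\frac{\log\gamma}{\gamma}\Big)^{1/6},\qquad w=\frac4{\sqrt3}\,\delta^3,\qquad\text{so that}\qquad e^{-w^2/(8\sigma^2)}=\gamma^{-2/3}.
$$
Limits are taken as $\gamma\to\infty$. The notation $\tilde O$ hides powers of $\log\gamma$, and $c$ denotes positive constants.

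**Assumption (in force throughout).** The source has density $f=e^{-v}$ on $S$, where $S=\mathbb R$ or $S=[0,\infty)$. The function $v$ is $C^2$ on $S$, $v''$ is bounded, $v'$ has finitely many zeros, and $\liminf v'(x)\operatorname{sgn}x>0$ as $|x|\to\infty$ in $S$.

The exponential, half-Gaussian and logistic densities qualify, as do all finite Gaussian mixtures.

### B. The Rearranged Source

Let $t(x)$ be the Lebesgue measure of $\{f>f(x)\}$. The map $t:S\to[0,\infty)$ preserves Lebesgue measure, and $f=F\circ t$ for a continuous decreasing density $F=e^{-V}$.

Call a value of $t$ *critical* if it comes from a zero of $v'$ or an endpoint of $S$. Any other value has finitely many preimages $x_1(t),\dots,x_k(t)$, the *branches*, and $k=k(t)$ is bounded. Their shares are
$$
\theta_i=|x_i'(t)|=\frac{V'(t)}{|v'(x_i)|},\qquad \sum_i\theta_i=1 .
$$
The assumption gives $|x|\le t(x)+c$ and hence $V'\le c(1+t)$. It also gives $V'\ge c$ for large $t$, and hence $t(x)\le c(1+x^2)$.

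Define
$$
C=\inf\Big\{\int_0^\infty\frac{F}{4a'^2}\,dt\ :\ \int_0^\infty Fa^2\,dt\le1\Big\}\tag{1}
$$
over increasing, locally absolutely continuous $a$ with $a(0)=0$.

**Lemma 1.** *Problem (1) has a unique minimizer $a$. It maps onto $[0,\infty)$, and $\rho=1/(2a')$ satisfies*
$$
F\rho^3=\frac C2\int_t^\infty Fa .\tag{2}
$$
*The functions $a$, $a^{-1}$, $\rho$ and $1/\rho$ grow at most polynomially.*

*Proof.* By Helly's theorem, a minimizing sequence $a_j$ has a subsequence that converges pointwise to a nondecreasing $a$ with $\int Fa^2\le1$. Jensen's inequality gives
$$
\int_{t_1}^{t_2}(a_j')^{-2}\ge\frac{(t_2-t_1)^3}{(a_j(t_2)-a_j(t_1))^2}.
$$
Pass to the limit, refine the intervals and apply Fatou's lemma to get $\int F/(4a'^2)\le C$. Thus $\int_0^ta'$ is a minimizer, and it is unique by strict convexity.

By scaling, the constraint is active and $a$ minimizes the product of the two integrals in (1). Replacing $a'$ by $(1+\varepsilon\chi)a'$, with $\chi$ bounded, and differentiating at $\varepsilon=0$ gives (2).

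From (2) and $V'\le c(1+t)$ we get $\rho^3\ge c/(1+t)$, so $a\le c(1+t)^{4/3}$. Since $V'\ge c$ eventually, (2) then gives $\rho\le c(1+t)^{4/9}$. Hence $a\ge ct^{5/9}$ for large $t$. ∎

We regard functions of $t$ as even functions of the channel variable through $|y|=a(t)$, and call $|y|$ the *amplitude*. The target amplitude of $x$ is $A(x)=a(t(x))$. Put
$$
q=F\rho,\qquad \Pi=F\rho^3,\qquad \kappa=\tfrac43\,Ca\rho V' .
$$
Since $dt=2\rho\,d|y|$, we have
$$
\int_{\mathbb R}\Pi\,dy=C,\qquad \frac{d\Pi}{dy}=-Cyq,\qquad \frac{d\,\Pi^{2/3}}{dy}=-\tfrac23CyF^{2/3}.\tag{3}
$$
Next let $r(x,y)=(\Pi(y)/f(x))^{1/3}$ and $H(x)=3\rho(t(x))^2+CA(x)^2$, so that $\mathbb EH(X)=4C$. By (3),
$$
R(x,y):=3r^2+Cy^2-H(x)=\int_{A(x)}^{|y|}2Cz\Big[1-\Big(\frac{F(a^{-1}(z))}{f(x)}\Big)^{2/3}\Big]dz .\tag{4}
$$
Thus $R\ge0$, with equality only when $|y|=A(x)$. As $|y|$ and $A(x)$ approach a common noncritical amplitude,
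$$
R(x,y)=(\kappa+o(1))\,(|y|-A(x))^2.\tag{5}
$$

We truncate the source to $S_\sigma=\{f\ge\sigma\}$, which is an interval for small $\sigma$. Polynomially bounded functions are $\tilde O(1)$ on $S_\sigma$. Their expectations over its complement are $\tilde O(\sigma)$.

### C. The Second-Order Constants

Let $b_i=\theta_i(1-2\theta_i)^2$. Put $\omega_i=1$ if $\theta_i\ge1/2$ and $\omega_i=3/2$ otherwise. Put $\bar\omega=1$ if $k=1$ and $\bar\omega=3/2$ otherwise. Define
$$
c_-=\sum_i(\omega_ib_i)^{1/3},\qquad c_+=\Big(\bar\omega k^2\sum_ib_i\Big)^{1/3},\qquad W=(24\,q\kappa\Pi^2)^{1/3},
$$
$$
K_\pm=\int_0^\infty c_\pm W\,dy=\int_0^\infty c_\pm\,(4CaV'\rho^5)^{1/3}F\,dt .\tag{6}
$$
We have $K_+\le(3k_{\max}^2/2)^{1/3}K_-<\infty$. Both constants vanish exactly when every $\theta_i$ equals $1/2$. This means that the superlevel sets of $f$ are concentric intervals, that is, $f$ is symmetric and unimodal.

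## III. Mapping Design

**Theorem 1.** $\gamma D(\gamma)\le C+(K_++o(1))\delta^2$.

*Proof. Step 1: cutting and pasting.* Let $\mu(dx)=f^{1/3}dx$ and $\nu(dy)=\Pi^{1/3}dy$. Every interval $J$ of amplitudes satisfies $\mu(A^{-1}J)=\nu(J\cup-J)$.

Let $y_\sigma=\max_{S_\sigma}A$, and divide $[0,y_\sigma]$ into blocks $J$ with lengths of order $\delta$. Cut each $A^{-1}J$ into a bounded number of intervals, the *pieces*. Map them monotonically onto intervals that tile $J\cup-J$, carrying $\mu$ to $\nu$. This defines $g_0$ on $S_\sigma$, with $|g_0'|=1/r(x,g_0(x))$. Outside $S_\sigma$ put $g_0(x)=x+y_\sigma\operatorname{sgn}x$.

A change of variables, followed by (4), gives
$$
\mathbb E\,g_0'(X)^{-2}=C+\tilde O(\sigma),\qquad C\,\mathbb Eg_0(X)^2=C+\mathbb E[R(X,g_0(X));S_\sigma]+\tilde O(\sigma).\tag{7}
$$
On $[-y_\sigma,y_\sigma]$ the density of $g_0(X)$ is $f^{2/3}\Pi^{1/3}=(1+\tilde O(\delta))q$.

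*Step 2: the pattern.* Fix finitely many disjoint compact intervals $I$ of noncritical amplitudes, constants $\lambda_I>0$, and an integer $L\ge2$. Outside these intervals use blocks with lengths in $[\delta,2\delta]$, and any arrangement whose number of pieces per block is bounded in terms of $f$.

Divide $I$ into blocks of length $L\Lambda$, where $\Lambda=(\lambda_I+o(1))\delta$. For such a block $J$, the set $A^{-1}J$ consists of $k$ intervals with $\mu$-shares $\bar\theta_i=\theta_i+o(1)$. Identify each of them, and each of $\pm J$, with $[0,L\Lambda]$ by normalized $\mu$- or $\nu$-measure, in order of increasing amplitude. Up to a common translation, these coordinates differ from $A(x)$ and $|y|$ by $o(\delta)$.

Extend the $k+2$ intervals to lines. Tile the first channel line periodically by intervals of lengths $2\bar\theta_1\Lambda,\dots,2\bar\theta_k\Lambda$. Tile the second by the same pattern shifted by $\Lambda$. The midpoints of the tiles of type $i$, on both lines together, form a progression with step $\Lambda$. Cut source line $i$ into intervals of length $\Lambda$ centered at these midpoints, and dilate each onto its tile. This bijection preserves mass.

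The net mass carried across a given coordinate does not depend on the coordinate, because source and channel have equal mass between any two coordinates. Its average is zero, since every piece keeps its midpoint. So it is zero everywhere. Now keep only the points that lie in $[0,L\Lambda]$ together with their images. Near each end, the leftover source and channel sets consist of $O(1)$ intervals and have equal mass. Match them using $O(1)$ further pieces.

By (5), a full piece of type $i$ contributes $q\kappa b_i\Lambda^3/6+o(\delta^3)$ to $\mathbb ER$. The ends of a block contribute $O(\delta^3)$.

*Step 3: guard bands.* Fix $\eta\in(0,1)$. At each junction $y_j$ between image intervals, insert a gap of width $w_j$ by pushing everything beyond it outward. Use the *narrow* width $(1+\eta)w$ if $|y_j|$ is interior to an interval $I$ with $k=1$. Use the *wide* width $(1+\eta)\sqrt{3/2}\,w$ otherwise. Call the resulting mapping $g$.

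The total shift is $\tilde O(\delta^2)$, and $\int_y^\infty zq(z)\,dz=\Pi(y)/C$ by (3). Hence $P=\mathbb Eg(X)^2$ satisfies
$$
CP=C+\mathbb E[R;S_\sigma]+2\sum_jw_j\Pi(y_j)+o(\delta^2).\tag{8}
$$
An interval $I$ contributes
$$
\int_I\Big[\frac{q\kappa\Lambda^2}{6}\sum_ib_i+\frac{2(1+\eta)\sqrt{\bar\omega}\,k\Pi w}{\Lambda}\Big]dy+O(\delta^2/L)+o(\delta^2)\tag{9}
$$
to the two middle terms of (8). By (4), the remaining amplitudes contribute at most $\delta^2$ times the integral over them of $q$ times a fixed polynomial.

At $\eta=0$, the infimum over $\Lambda$ of the integrand in (9) is $c_+W\delta^2$. Choose short intervals $I$ that nearly exhaust $(0,\infty)$, then suitable $\lambda_I$, then $L$ large and $\eta$ small. This makes $\limsup(CP-C)/\delta^2$ at most $K_+$ plus any prescribed positive number.

*Step 4: decoding.* Transmit $g/\sqrt P$. This is equivalent to using $g$ at noise level $\sigma'=\sigma\sqrt P=(1+o(1))\sigma$. Decode by inverting $g$ at the nearest point of the closure of its range.

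That point is within $2\sigma'|Z|$ of $g(X)$, and the error is always at most $\tilde O(1)+2\sigma'|Z|$. The event $\sigma'|Z|>2w$ has probability at most $\gamma^{-10}$ and is therefore negligible. Outside this event there are three cases.

- *The correct piece is decoded.* Along a piece, $\log|g'|$ is $\tilde O(1)$-Lipschitz in the channel variable. The error is thus at most $(1+\tilde O(w))\sigma'|Z|/|g'(X)|$.
- *Only narrow gaps are crossed.* The error is $O(\delta)$, and $Z$ must lie in a set of probability at most $\gamma^{-2(1+\eta)/3}$.
- *A wider gap is crossed.* The error is $\tilde O(1)$, and $Z$ must lie in a set of probability at most $\gamma^{-(1+\eta)}$.

The last two cases also require $g(X)$ to lie within $4w$ of the end of an image interval. This event is independent of $Z$ and has probability $\tilde O(w/\delta)=\tilde O(\delta^2)$. So these cases add $o(\delta^2)$ to $\gamma D$. By (7), $\gamma D\le CP+o(\delta^2)$. ∎

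## IV. Functional Properties of Arbitrary Mappings

In this section we distribute the excess distortion of any code along the channel axis as a nonnegative density. The device is a weighted form of the inequality $e^u\ge1+u$ that underlies Shannon's lower bound. We then examine the code where this density is small.

### A. The Excess Density

Fix $\bar s(x)=c_0(1+|x|)^{c_0}$ with $3\bar s^2\ge H+1$. Put $s=\min(r,\bar s)$ and
$$
\bar R=3s^2+Cy^2-H\ge\min(R,1).
$$
Near the zeros of $R$ we have $s=r$ and $\bar R=R$. For a code of finite distortion define
$$
\zeta=\frac{y-g(x)}\sigma,\qquad \xi=\frac{x-h(y)}{\sigma s},\qquad u=\frac{\zeta^2-\xi^2}2,\qquad p=\frac{f(x)\phi(\zeta)}\sigma,\qquad G=\frac{\phi(\xi)}{\sigma s}.
$$
Here $p$ is the joint density of $(X,Y)$, and $s^2e^up=fs^3G\le\Pi G$. The *excess density* is
$$
\tau(y)=2(1+\sigma^{4/5})\Pi(y)+\int_{S_\sigma}\big[\bar R-2s^2(1+u)\big]p\,dx .
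$$

**Lemma 2.** *Let $\psi(u)=e^u-1-u$. For small $\sigma$, uniformly over codes,*
$$
\gamma D(g,h)\ge C+\int\tau\,dy-O(\sigma^{4/5}),\tag{10}
$$
$$
\tau(y)\ge\int_{S_\sigma}\big[\bar R+2s^2\psi(u)\big]p\,dx\ge0,\tag{11}
$$
$$
\tau(y)\ge2\Pi(y)-2\int_{S_\sigma}fs^3(1+u)_+e^{-u}\,G\,dx .\tag{12}
$$

*Proof.* On $S_\sigma$, uniformly in $y$, we have $s=\tilde O(1)$, and $\log s(\cdot,y)$ is $\tilde O(1)$-Lipschitz. Where $|x-h(y)|\le\sigma^{9/10}$, the function $s$ is therefore constant up to a factor $1+\tilde O(\sigma^{9/10})$. Elsewhere $G$ is at most the Gaussian density with standard deviation $\sigma\max s$, whose mass there is smaller than any power of $\sigma$. Hence $\int_{S_\sigma}G\,dx\le1+\sigma^{4/5}$, which gives (11). Dropping nonnegative terms from the definition gives (12).

For (10), use the identity
$$
\gamma(x-h(y))^2=s^2(\zeta^2+2)-2s^2(1+u).
$$
By (3), $s^2$ is $cf(x)^{-2/3}$-Lipschitz in $y$. Since $\mathbb E(Z^2-1)=0$ and $\int f^{1/3}<\infty$, we get $\mathbb E[s(X,Y)^2(Z^2-1);S_\sigma]=O(\sigma)$. Also $\mathbb EY^2\le1+\sigma^2$. Therefore
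$$
\gamma D(g,h)+C\ge\mathbb E\big[H+\bar R-2s^2(1+u);S_\sigma\big]-O(\sigma).
$$
Now use $\mathbb E[H;S_\sigma]=4C-\tilde O(\sigma)$ and $\int\Pi=C$. ∎

### B. Necessity of Guard Bands

Fix $\eta\in(0,1)$ and a compact interval $I$ of noncritical amplitudes. Call $y\in I\cup-I$ *active* if $\tau(y)\le2(1-\eta)\Pi(y)$.

**Lemma 3.** *There is $M=M(I,\eta)$ such that, for small $\sigma$ and every active $y$, the set*
$$
B(y)=\{x\in S:\ |x|\le M,\ |x-h(y)|\le M\sigma,\ |g(x)-y|\le M\sigma\}
$$
*has measure at least $\sigma/M$.*

*Proof.* The integral in (12) is at least $\eta\min_I\Pi$. The factor $(1+u)_+e^{-u}$ is at most 1 and tends to 0 as $u\to\infty$. We remove three regions in turn, each contributing arbitrarily little.

First remove $|x|>M_1$, using $f\bar s^3\to0$. On what remains, $s$ lies between positive constants, so we may remove $|x-h(y)|>M_2\sigma$. Then $\xi$ is bounded, so we may remove $|\zeta|>M_3$. On the remaining set the integrand is $O(1/\sigma)$, and the claim follows. ∎

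**Lemma 4.** *Let $\omega\in\{1,3/2\}$. Suppose that $y,y'$ are active points of the same sign with*
$$
|h(y)-h(y')|\ge\frac{\sigma\gamma^{\omega/3}}{\log^4\gamma},\qquad |y-y'|\le(1-\eta)\sqrt\omega\,w .
$$
*Then, for small $\sigma$, $\tau(z)\ge\gamma^{\eta/2}$ for every $z$ within $\sigma$ of their midpoint.*

*Proof.* We may assume $|h(z)-h(y)|\ge|h(y)-h(y')|/2$. For $x\in B(y)$,
$$
|z-g(x)|\le(1-\eta)\sqrt\omega\,w/2+(M+1)\sigma .
$$
At $(x,z)$ this gives $\zeta^2=O(\log\gamma)$ and $p\ge c\sigma^{-1}\gamma^{-2\omega(1-\eta)/3}$. Also $\xi^2\ge c\gamma^{2\omega/3}/\log^8\gamma$, so $\psi(u)\ge\xi^2/4$. Integrating (11) over $B(y)$ gives $\tau(z)\ge\gamma^{2\omega\eta/3-o(1)}$. ∎

### C. Local Rigidity

**Lemma 5.** *Consider codes with $\sigma\to0$ and points $y\in I\cup-I$ with $\tau(y)\to0$. Evaluate $q,\kappa,\rho$ at $y$. Then:*

1. *The distance from $h(y)$ to $A^{-1}(|y|)$ tends to zero.*
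2. *There is a point $x$, called a witness, with $x=h(y)+o(\sigma)$ and $g(x)=y+o(\sigma)$.*
3. *$\tau(y)+\sigma\ge(q\kappa-o(1))\,(|y|-A(h(y)))^2$.*
4. *If $y'$ is another such sequence and $\min(|y-y'|,|h(y)-h(y')|)=O(\sigma)$, then*
$$
|h(y)-h(y')|=\rho\,|y-y'|+o(\sigma).
$$

*Proof.* On $B(y)$ we have $p\ge c/\sigma$, so (11) forces $\inf_{B(y)}\bar R\to0$. This proves 1).

Consider a window $x=h(y)+\sigma\rho z$, $|z|\le L$, with $L$ fixed. There $s=\rho+o(1)$ and $\xi=z+o(1)$, and
$$
s^2\psi(u)\,p\,dx=(1+o(1))\,\Pi(y)\big[1-(1+u)e^{-u}\big]\phi(z)\,dz .
$$
The bracket is bounded away from zero outside any neighborhood of $u=0$. By (11), $u\to0$ in measure on the window. Hence $|\zeta|\to|z|$ in measure, which gives 2).

It also follows that the $p$-mass of the window is $q\,\mathbb P(|Z|\le L)+o(1)$. On the window $A(x)=A(h(y))+O(\sigma)$. So (5) and (11) give 3) on letting $L\to\infty$.

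For 4), fix $\varepsilon>0$. The points $x$ with $|z|\le\varepsilon$ and $|\zeta(x,y)|\le2\varepsilon$ form a set of measure at least $c\sigma$. On this set $u(x,y')\to0$ in relative measure. If $h(y')-h(y)=O(\sigma)$, this follows from the window argument at $y'$. If $y'-y=O(\sigma)$, it follows from (11), because $p(x,y')\ge c/\sigma$ there.

Choose $x$ in this set with $u(x,y')\to0$. One of $\xi(x,y')$ and $\zeta(x,y')$ is bounded, so both are, and
$$
|x-h(y')|=\rho\,|g(x)-y'|+o(\sigma).
$$
Since $x=h(y)+O(\varepsilon\sigma)$ and $g(x)=y+O(\varepsilon\sigma)$, letting $\varepsilon\to0$ proves 4). ∎

The sequences in Lemma 5 are arbitrary. Its conclusions are therefore uniform over all points where $\tau$ is below a given vanishing threshold.

## V. On the Second-Order Distortion

### A. Sampling the Channel Axis

Let $\eta$ be small. Take $I$ so short that $F,\rho,\kappa$ and the $\theta_i$ vary on it by factors of at most $1+\eta$. Freeze them at one point of $I$, and put $\alpha_i=1/(2\theta_i)$. The constants in $O(\eta)$ in this section are uniform over compact sets of noncritical amplitudes.

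Let $E_I=\int_{I\cup-I}\tau$, and consider codes with $E_I\to0$. By averaging, some translate of $\sigma\mathbb Z$ meets $I\cup-I$ in a grid with $\sum\sigma\tau(y)\le E_I$. The *weight* of a set of grid points is $\sigma$ times its cardinality, and its *cost* is $\sum\sigma\tau(y)$.

Call a grid point *clean* if $\tau(y)\le\max(\sqrt{E_I},1/\log\gamma)$. Clean points are active, and the other points have total weight $o(1)$. By Lemma 5, each clean $y$ belongs to the branch near which $h(y)$ lies, and $z(y)=A(h(y))$ is within $o(1)$ of $I$. On branch $i$ we have $|A'|=(1+O(\eta))\alpha_i/\rho$. Hence:

- **(P1)** Distinct clean points of branch $i$, of either sign, satisfy $|z-z'|\ge(1-O(\eta))\alpha_i\sigma$.
- **(P2)** Clean points at distance $\sigma$ share a branch $i$ and satisfy $|z-z'|\le(1+O(\eta))\alpha_i\sigma$.
- **(P3)** Branch $i$ has total weight $(2\theta_i+O(\eta))|I|$.

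The first two are part 4) of Lemma 5. The upper bound in (P3) follows from (P1). The lower bound follows because the weights add up to $2|I|-o(1)$.

By part 3) of Lemma 5, the clean points cost at least $(1-O(\eta))q\kappa\,Q-O(\sigma)$, where
$$
Q=\sum_{y\text{ clean}}\sigma\,(|y|-z(y))^2 .
$$
We bound $Q$ through empirical standard deviations, written $\operatorname{sd}$. For a group of $N$ points, of weight $\ell=N\sigma$:

- **(S1)** If $|z_j-z_l|\ge\lambda\sigma$ for all $j\ne l$, then $\operatorname{sd}z\ge\lambda(\ell-\sigma)/\sqrt{12}$.
- **(S2)** If $|z_{j+1}-z_j|\le\lambda\sigma+d_j$ with $d_j\ge0$, then $\operatorname{sd}z\le\lambda\ell/\sqrt{12}+\sum d_j$.
- **(S3)** The group contributes at least $\ell\,(\operatorname{sd}|y|-\operatorname{sd}z)^2$ to $Q$.

The first two hold for any real numbers. They follow from $(\operatorname{sd}z)^2=\frac1{2N^2}\sum_{j,l}(z_j-z_l)^2$ by comparison with an arithmetic progression. The third holds because $\operatorname{sd}$ is a seminorm.

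### B. The Converse

**Lemma 6.** *For every family of codes and every open set $U\subset(0,\infty)$,*
$$
\liminf\,\delta^{-2}\int_{|y|\in U}\tau\,dy\ge\int_Uc_-W\,dy .
$$

*Proof.* It suffices to show $\liminf E_I/\delta^2\ge(c_-W-O(\eta^{2/3}))|I|$ for short intervals $I$ as above. We may then sum over intervals exhausting $U$ and let $\eta\to0$.

Passing to a subsequence, assume $E_I=O(\delta^2)$. The number of points that are not clean is then $O(\log^{3/2}\gamma/\delta)$. Let $\Delta=\delta/\log^2\gamma$.

List the clean points of each sign in increasing order. Cut the lists at every change of branch. Within a branch with $\omega_i=1$, also cut wherever $h$ changes by at least $\Delta$ between consecutive entries. Call the resulting groups *runs*. By (P2), every cut contains a point that is not clean.

*Cost of a cut.* We claim that the cut following a run of branch $i$ costs at least
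$$
(1-O(\eta))\,2\Pi\sqrt{\omega_i}\,w.\tag{13}
$$
If the cut spans more than $\log^2\gamma$ grid steps, it costs at least $\frac12\sigma\log\gamma$, which is much larger than $w$.

Otherwise, consider the active grid points from one end of the cut to the other. Two consecutive ones have $h$-values at least $\sigma\gamma^{\omega_i/3}/\log^4\gamma$ apart. If their distance exceeds $(1-\eta)\sqrt{\omega_i}\,w$, the inactive points between them give (13). If it does not, Lemma 4 supplies a point between them of cost at least $\sigma\gamma^{\eta/2}$, again much larger than $w$. This proves the claim.

*Cost of a run.* Suppose a run of branch $i$ has weight $\ell$ and skips $j$ grid points. By (S1) and (S2),
$$
\frac{\ell-\sigma}{\sqrt{12}}\le\operatorname{sd}|y|\le\frac{\ell}{\sqrt{12}}+j\sigma .
$$
If $\alpha_i>1$, then (P1) and (S1) give
$$
\operatorname{sd}z\ge(1-O(\eta))\alpha_i(\ell-\sigma)/\sqrt{12}.
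$$
If $\alpha_i\le1$, then $\omega_i=1$, and (P2) and (S2) give
$$
\operatorname{sd}z\le(1+O(\eta))\alpha_i\ell/\sqrt{12}+O(j\Delta).
$$
Put $\beta_i=(|1-\alpha_i|-O(\eta))_+$. By (S3), the run contributes at least
$$
\frac{\beta_i^2\,\tilde\ell^{\,3}}{12},\qquad 
\tilde\ell=\begin{cases}(\ell-O(\sigma+j\sigma))_+,&\alpha_i>1,\\ (\ell-O(\sigma+j\Delta))_+,&\alpha_i\le1,\end{cases}\tag{14}
$$
to $Q$. The corrections $\ell-\tilde\ell$ add up to $O(\log^{-1/2}\gamma)=o(1)$.

*Summation.* The arithmetic-geometric mean inequality gives
$$
\frac{q\kappa\beta_i^2\tilde\ell^{\,3}}{12}+2\Pi\sqrt{\omega_i}\,w\ge(12\,q\kappa\Pi^2\omega_i\beta_i^2)^{1/3}\,\delta^2\,\tilde\ell .
$$
All runs but two are followed by a cut, and $w=o(\delta^2)$. Sum over the runs, using (P3) and $2\theta_i|1-\alpha_i|^{2/3}=(2b_i)^{1/3}$. This yields the required bound on $E_I$. ∎

Theorem 1, inequality (10) and Lemma 6 give the main result on distortion, since $\sigma^{4/5}=o(\delta^2)$.

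**Theorem 2.** *Under the assumption of Section II,*
$$
K_-\le\liminf_{\gamma\to\infty}\frac{\gamma D(\gamma)-C}{(\log\gamma/\gamma)^{1/3}}\le\limsup_{\gamma\to\infty}\frac{\gamma D(\gamma)-C}{(\log\gamma/\gamma)^{1/3}}\le K_+ .
$$
*Both bounds are positive unless $f$ is symmetric and unimodal, in which case both are zero.*

For a decreasing density, $t(x)=x$, $k=1$ and $c_-=c_+=1$. The bounds then meet.

**Corollary 1.** *If in addition $f$ is decreasing on $S=[0,\infty)$, then*
$$
\gamma D(\gamma)=C+(K+o(1))\Big(\frac{\log\gamma}\gamma\Big)^{1/3},\qquad K=\int_0^\infty(4C\,a\,v'\rho^5)^{1/3}f\,dx .
$$

## VI. On Monotonicity of Optimal Mappings

### A. Distortion Versus Number of Pieces

Let $n(g)\le\infty$ be the least number of intervals into which the domain of $g$ can be divided so that $g$ is monotone on each. Define $n(h)$ in the same way.

**Theorem 3.** *Under the assumption of Section II, there is $c>0$ such that, for large $\gamma$, every code satisfies*
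$$
\gamma D(g,h)\ge C+\frac c{n^2}-O(\gamma^{-2/5})
$$
*in each of the following cases:*

1. *$n=n(g)$, if some $\theta_i(t)>1/2$ at a noncritical $t$;*
2. *$n=n(h)$, if some $\theta_i(t)<1/2$ at a noncritical $t$.*

*Proof.* Take $\eta$ small in terms of $|1-\alpha_i|$, and take $I$ around $a(t)$. By (10), it suffices to rule out a sequence of codes with $n^2(E_I+\sigma)\to0$. For such a sequence Section V-A applies, $n\sigma\to0$, and $n^2Q\to0$.

1) Order all clean points of branch $i$ by $z$. Split the list into maximal groups on which $y$ has constant sign, and let $n_1$ be their number. By (P1), the witnesses have the same order as the values $h(y)$. Hence $g$ changes sign at least $n_1-1$ times, and $n_1\le2n(g)$.

By (P1), consecutive values of $z$ differ by $(1-O(\eta))\alpha_i\sigma+d_j$ with $d_j\ge0$. All these values are within $o(1)$ of $I$, so (P3) gives $\sum d_j=O(\eta)|I|$. Within a group, the values $|y|$ are at least $\sigma$ apart.

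Apply (S1) to $|y|$, (S2) to $z$, and then (S3). Since $\alpha_i<1$, convexity of the cube gives
$$
Q\ge\frac{(1-\alpha_i)^2}{12}\,\frac{(2\theta_i-O(\eta))^3|I|^3}{n_1^2}\qquad\text{whenever }n_1\sigma\to0.\tag{15}
$$
This contradicts $n^2Q\to0$.

2) Here $\alpha_i>1$, so the runs of branch $i$ are cut only at changes of branch. An interval on which $h$ is monotone meets at most one such run of each sign. There are therefore at most $2n(h)$ of them.

The first case of (14) requires only $E_I\to0$, and its corrections add up to $o(1)$. By (P3) and convexity, $Q\ge c/n(h)^2$. This is again a contradiction. ∎

**Corollary 2.** *Suppose in addition that $f$ is not symmetric and unimodal. Then every family of codes with $\gamma D(g,h)\le\gamma D(\gamma)+O(\delta^2)$, and in particular every optimal family, satisfies*
$$
\max\{n(g),n(h)\}\ge c\,(\gamma/\log\gamma)^{1/6}
$$
*for large $\gamma$. Every family with monotone encoders satisfies $\liminf\gamma D(g,h)>C$.*

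*Proof.* One of the cases of Theorem 3 applies, so the first claim follows from Theorem 1. If $g$ is monotone, its optimal decoder $\mathbb E[X|Y=y]$ has derivative $\gamma\operatorname{Cov}(X,g(X)\,|\,Y=y)$ and is also monotone. Thus $n=1$ in Theorem 3. ∎

*Remark 1.* The proof finds these pieces within a fixed bounded interval. The mappings of Section III have $O(1/\delta)$ pieces on every bounded interval, so this local order is exact.

### B. The Exact Count for Decreasing Densities

**Theorem 4.** *Let $f$ be as in Corollary 1, and consider codes with $\gamma D(g,h)=C+(K+o(1))\delta^2$. On every interval $[x_1,x_2]\subset(0,\infty)$, the encoder changes sign at least*
$$
(1-o(1))\Big(\frac\gamma{\log\gamma}\Big)^{1/6}\int_{x_1}^{x_2}\Big(\frac{C\,a\,v'}{48\sqrt3\,\rho^4}\Big)^{1/3}dx\tag{16}
$$
*times. Some such family attains this number asymptotically.*

*Proof.* Take a short interval $I$ as in Section V. By (10), $\int\tau\le(K+o(1))\delta^2$. Applying Lemma 6 to the complement of $I$ gives $E_I\le(1+O(\eta))W|I|\delta^2$.

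Let $n_0$ be the number of runs. Here $\alpha_1=1/2$, so (13) and (14) give
$$
q\kappa Q+2\Pi wn_0\le(1+O(\eta))W|I|\delta^2,\qquad Q\ge(1-O(\eta))\frac{|I|^3}{6n_0^2}.
$$
The function $n\mapsto q\kappa|I|^3/(6n^2)+2\Pi wn$ has minimum $W|I|\delta^2$, attained only at
$$
n_*=|I|\Big(\frac{q\kappa}{6\Pi w}\Big)^{1/3}.
$$
It follows that $n_0=(1+O(\sqrt\eta))n_*$, and then that $Q\le(1+O(\sqrt\eta))|I|^3/(6n_*^2)$.

Along any subsequence with $n_1\le n_*$, inequality (15) applies and reads $Q\ge(1-O(\eta))|I|^3/(6n_1^2)$. Hence $n_1\ge(1-O(\sqrt\eta))n_*$. The corresponding sign changes lie within $o(1)$ of $a^{-1}(I)$. Summing over disjoint intervals, letting $\eta\to0$ and substituting $dy=dx/(2\rho)$ gives (16).

The pattern of Section III has one sign change per amplitude length $\Lambda$, and (9) at $\eta=0$ is minimized by $\Lambda^3=6\Pi w/(q\kappa)$. The block ends and the blocks outside the intervals $I$ add an arbitrarily small proportion of sign changes. A diagonal choice of the parameters therefore attains both $K$ and (16). ∎

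## VII. Examples

### A. Half-Gaussian Source

Let $f=2\phi$ on $[0,\infty)$. Every admissible $a$ satisfies $\int fa'=\int xfa\le1$. Jensen's inequality then shows that $a(x)=x$ is the minimizer in (1). Thus $\rho=1/2$ and $C=1/4$, and Corollary 1 becomes
$$
\gamma D(\gamma)=\frac14+\Big(\frac{\Gamma(5/6)}{2^{4/3}\sqrt\pi}+o(1)\Big)\Big(\frac{\log\gamma}\gamma\Big)^{1/3}.
$$
The coefficient is $0.2527\ldots$. For comparison, Shannon's lower bound is $D\ge1/(4(1+\gamma))$, and affine mappings give $(1-2/\pi)/(1+\gamma)$.

The encoder of Section III has amplitude close to $x$, slope close to $\pm2$, and alternating sign. Near $x$, its pieces have length asymptotic to $(12\sqrt3/x^2)^{1/3}\delta$. Theorem 4 shows that no second-order optimal encoder alternates less often.

### B. Gaussian Mixture Source

The running example of [2] is $f(x)=\frac12\phi(x-3)+\frac12\phi(x+3)$. Every level strictly between $f(0)$ and $\max f$ has four branches, so some $\theta_i\le1/4$. By Theorems 1 and 3, an optimal decoder has at least order $(\gamma/\log\gamma)^{1/6}$ monotone pieces. Moreover, a monotone decoder loses a nonvanishing number of decibels whatever the encoder. The restriction to increasing decoders in [2, Sec. III-B] therefore entails a loss for this source at high CSNR.

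## VIII. Discussion and Future Work

Within the class considered, monotone mappings are asymptotically optimal only if the source is symmetric and unimodal. For every other source, optimal mappings break into an unbounded number of pieces. The need to prevent anomalous errors then determines the second term of the distortion, even though source and channel have the same dimension.

We have determined the coefficient of that term for decreasing densities. For the other densities with $K_->0$, we have only bounded it within a factor $(3k_{\max}^2/2)^{1/3}$, and we have not shown that the limit exists. The converse lets each branch choose its own piece length, whereas the construction uses one period for all branches. Closing this gap appears to require solving the underlying problem of cutting $k$ lines and pasting them onto two.

The results are asymptotic and do not locate the CSNR at which cutting first helps. The mappings of Section III would be natural initial conditions for studying this numerically with the algorithm of [2].
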